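\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Inapproximability of matrix rank minimization]{Matrix rank minimization with missing entries is hard to approximate within a polynomial factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well the matrix completion model with an entrywise $\ell_1$ loss and a rank penalty can be solved in polynomial time. We prove that there is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its optimal value cannot be approximated within a factor $n^c$ on $n\times n$ instances. This holds even if the data matrix is the identity, the penalty parameter is $1$, and only a fraction $n^{-c}$ of the entries is missing. The same bound holds for the exact capped-$\ell_1$ relaxation of the model, for minimum rank completion over the reals, and for the minrank of a graph over any fixed finite field. No bound on the entries of the computed matrix is assumed. The hardness results previously known to us exclude only constant factors in the rank.
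\end{abstract}

\keywords{rank minimization, matrix completion, exact continuous relaxation, minrank, hardness of approximation}

\subjclass[2020]{15A83, 15A03, 68Q17, 90C26}

\maketitle

\section{Introduction}

Recovering a low-rank matrix from some of its entries is a basic task in statistics, imaging and machine learning. When the rank is unknown and the data contain outliers, a natural model is
\begin{equation}\label{l0}
\min_{X\in\R^{n\times n}}\ \F_{l_0}(X):=f(X)+\lambda\rank(X),\qquad f(X)=\|P_\Omega(X-M)\|_1 .
\end{equation}
Here $M$ is the data matrix, $\Omega$ is the set of observed positions, $P_\Omega$ sets the other entries to zero, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\lambda>0$. The noiseless counterpart of \eqref{l0} is the minimum rank completion problem
\begin{equation}\label{mc}
\min\{\rank(X):\ P_\Omega(X-M)=0\},
\end{equation}
which makes sense over any field. If $M$ is the identity and $\Omega$ is symmetric and contains the diagonal, the value of \eqref{mc} is the \emph{minrank} of the graph formed by the missing pairs. Haemers \cite{Hae} introduced this parameter to bound the Shannon capacity. It also equals the optimal length of a scalar linear index code \cite{BBJK}.

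The nuclear norm relaxation solves \eqref{mc} when the solution is incoherent and $\Omega$ is random and large enough \cite{CR}. To avoid such hypotheses, Yu and Zhang \cite{YZ}, following the work of Bian and Chen \cite{BC} on sparse regression, replace \eqref{l0} by the capped-$\ell_1$ problem
\begin{equation}\label{lc}
\min_{X\in\R^{n\times n}}\ \F(X):=f(X)+\lambda\sum_{i=1}^n\min\{1,\sigma_i(X)/\nu\}.
\end{equation}
They show that \eqref{l0} and \eqref{lc} have the same global minimizers and optimal value if $\nu<\lambda/L_f$, where $L_f$ is a Lipschitz constant of $f$. They also propose a smoothing proximal gradient method that aims at stationary points of \eqref{lc}. This leaves the question of how close an efficient method can come to the common optimal value. A factor $n$ is trivial: take the better of $X=0$ and $X=P_\Omega(M)$.

The known lower bounds are far from this factor. Peeters \cite{Pee} proved that it is NP-hard to decide whether the value of \eqref{mc} is at most $3$. Best rank-one approximation is NP-hard with missing data \cite{GG} and in the $\ell_1$ norm \cite{GV}. Assuming the hardness of approximate graph coloring, Langberg and Sprintson \cite{LS} excluded every constant factor for index coding, and Hardt, Meka, Raghavendra and Weitz \cite{HMRW} did so for real completions with bounded entries. The closest earlier results are those of Chawin and Haviv. For every large constant $k$, they showed that it is NP-hard to distinguish rank $k$ from rank $2^{(1-o(1))k/2}$. This holds over finite fields and for positive semidefinite completions \cite{CH1}, and for real completions with bounded entries \cite{CH2}. These gaps do not grow with $n$. The chromatic number is hard to approximate within $n^{1-\eps}$ \cite{FK}, but this does not transfer to minrank, which can be exponentially smaller than the corresponding chromatic number. To our knowledge, even a logarithmic approximation for \eqref{l0}, \eqref{mc} or \eqref{lc} had not been excluded.

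We show that a polynomial factor is unavoidable. Throughout, $\K$ is either $\R$ with its usual absolute value, or a fixed finite field with $|0|=0$ and $|a|=1$ for $a\ne0$.

\begin{theorem}\label{th:main}
Let $c=1/25000$. There is a randomized polynomial-time algorithm that maps a Boolean formula to integers $n,k$ with $n^ck\le n^{1/30}$ and to a symmetric set $\Omega\subseteq[n]^2$ containing the diagonal, with the following properties.
\begin{itemize}
\item[(i)] If the formula is satisfiable, then there is always a symmetric $X\in\K^{n\times n}$ with $\rank(X)\le k$ and $P_\Omega(X-I_n)=0$. For $\K=\R$, its entries are integers of absolute value at most $\log n$.
\item[(ii)] If the formula is unsatisfiable, then with probability $1-o(1)$, every $X\in\K^{n\times n}$ with $\rank(X)\le n^ck$ satisfies $|(X-I_n)_{ij}|>n^{-1/3}$ for more than $\sqrt n$ pairs $(i,j)\in\Omega$.
\item[(iii)] In both cases, $|\Omega|\ge(1-n^{-c})n^2$ with probability $1-o(1)$.
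\end{itemize}
\end{theorem}

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best approximation ratio attainable in polynomial time for each of \eqref{l0}, \eqref{mc} and \eqref{lc} is $n^{\Theta(1)}$ (Theorem \ref{th:apx}).

The idea is as follows. An observed zero can express that two partial assignments exclude each other. It cannot express that one of several partial assignments must be used, and our construction supplies this disjunction. Each row carries $3^d$ ways of satisfying $d$ random clauses, and each way is placed in $d$ random cells out of $k$. We prove that any matrix of rank $gk$ that fits the observed entries splits into $k$ summands, one per cell, of average rank at most $g$. The diagonal then forces summands of rank $O(g)$ to select a way of satisfying the clauses. If the formula is far from satisfiable, this is impossible for $g=1.02^d$, and a logarithmic $d$ gives a polynomial gap. The construction has exponential size, and we show that a sample of polynomial size retains the gap.

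Several ingredients have classical sources. Conflicts between partial assignments come from \cite{FGLSS}, random sampling of a product instance from \cite{BS}, and the indexing of rows by functions on answers from the long code \cite{BGS}. Lemma \ref{lem:conf} adapts Littlestone's halving argument \cite{Lit}, and Lemmas \ref{lem:gen} and \ref{lem:piv} are forms of the maximal volume principle \cite{GT}. Proposition \ref{pro:sample} follows the pattern of colorability testing \cite{GGR}. It uses a count of polynomial patterns, a tool that was applied to the minrank of random graphs in \cite{ABGMM}.

\smallskip
\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $I_n$ for the identity matrix, and $\sigma_i(X)$ for the singular values of $X$. For $u,v\in\K^K$, let $\langle u,v\rangle=\sum_iu_iv_i$. If $L$ is a matrix, $L(p,p')$ is an entry and $L_{RC}$ is the submatrix with row set $R$ and column set $C$. The indicator of a condition is $\mathbf 1[\cdot]$. Random elements of finite sets are uniform and independent unless stated otherwise.

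\section{A hard family of instances of \eqref{l0}}

This section describes the reduction and settles the satisfiable case. By H{\aa}stad's theorem \cite{Has}, any Boolean formula can be converted in polynomial time into a 3-CNF formula $\varphi$ such that $\varphi$ is satisfiable if the original formula is, and otherwise
\begin{equation}\label{far}
\text{every assignment satisfies at most $9/10$ of the clauses of $\varphi$.}
\end{equation}
Let $N$ be the number of variables of $\varphi$. Let $d$ be the least odd integer such that $d$ exceeds a large absolute constant and $\Lambda:=3^d$ is at least the length of $\varphi$. All asymptotic notation refers to $d\to\infty$. We set
\begin{equation}\label{par}
\begin{gathered}
g=\lfloor1.02^d\rfloor,\qquad q=\Lambda^{12},\qquad k=dq,\qquad K=gk,\qquad n=\Lambda^{400},\\
\beta=d\Lambda^2/q=d\Lambda^{-10},\qquad \eps=\Lambda^{-40},\qquad \theta=K^{-6},\qquad \eta=K^{-9}.
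\end{gathered}
\end{equation}
Note that $N\le\Lambda$, $4K\le\Lambda^{13}$, $k^2\eps\le\beta$ and $g^2d^2=o(\Lambda)$.

\subsection{Tests and answers}
Two sets of literals \emph{conflict} if one contains a literal whose negation lies in the other. A set is \emph{consistent} if it does not conflict with itself. With a clause $y_1\vee y_2\vee y_3$ we associate the three pairwise conflicting sets
\[
A_1=\{y_1\},\qquad A_2=\{\bar y_1,y_2\},\qquad A_3=\{\bar y_1,\bar y_2,y_3\}.
\]
A \emph{test} is a $d$-tuple $x=(x_1,\dots,x_d)$ of clauses of $\varphi$, and an \emph{answer} is an element $a\in[3]^d$. Let $\ell(x,a)$ be the union, over $i\in[d]$, of the set $A_{a_i}$ of the clause $x_i$. Under a satisfying assignment of $\varphi$, each test $x$ has exactly one answer $a$ for which all literals of $\ell(x,a)$ are true.

For a family $\G$ of consistent sets of literals, let $w(\G)$ be the largest number of pairwise conflicting members of $\G$, with $w(\emptyset)=0$. The next lemma is the only place where \eqref{far} enters.

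\begin{lemma}\label{lem:conf}
If \eqref{far} holds, then every family $\G$ of consistent sets satisfies
\[
\E_x\,\#\{a:\ \ell(x,a)\in\G\}\le(19/20)^d\,w(\G)^2 .
\]
\end{lemma}
\begin{proof}
Let $\G_A=\{G\in\G:A\subseteq G\}$. If $A$ and $A'$ conflict, then $\G_A$ and $\G_{A'}$ are disjoint, and every member of one conflicts with every member of the other. Hence $\sum_Aw(\G_A)\le w(\G)$ whenever $A$ runs over pairwise conflicting sets.

In particular, each variable has a literal $y$ with $w(\G_{\{y\}})\le w(\G)/2$. Choose one such literal for each variable, and let $z$ be the assignment that makes the chosen literals false. Every clause satisfies $\sum_jw(\G_{A_j})^2\le w(\G)^2$. If $z$ violates the clause, then each $A_j$ contains the false literal $y_j$, so $w(\G_{A_j})\le w(\G)/2$ and the sum is at most $w(\G)^2/2$. By \eqref{far}, a random clause therefore satisfies
\[
\E\sum_{j=1}^3w(\G_{A_j})^2\le\tfrac{19}{20}\,w(\G)^2 .
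\]
This is valid for every family, and $(\G_A)_{A'}=\G_{A\cup A'}$. Applying it $d$ times gives $\E_x\sum_aw(\G_{\ell(x,a)})^2\le(19/20)^dw(\G)^2$. Each answer with $\ell(x,a)\in\G$ contributes at least $1$ to the sum.
\end{proof}

\subsection{The graph and the sampled instance}
A \emph{cell} is a pair $\gamma=(r,j)\in[d]\times[q]$, and $r$ is its \emph{layer}. There are $k$ cells. A \emph{slot} is a pair $(a,r)$ of an answer and a layer. A \emph{vertex} is a pair $p=(x,\alpha)$, where $x$ is a test and $\alpha$ assigns a number $\alpha_{a,r}\in[q]$ to each slot. We say that the slot $(a,r)$ of $p$ \emph{occupies} the cell $(r,\alpha_{a,r})$. Let $\Gamma(p)$ be the set of cells occupied by the slots of $p$, and let $\V$ be the set of all vertices.

\begin{defi}\label{def:edge}
Vertices $p=(x,\alpha)$ and $p'=(x',\alpha')$ are \emph{adjacent}, written $p\sim p'$, if
\[
\sum_{r=1}^d(-1)^{r-1}\mathbf 1[\alpha_{a,r}=\alpha'_{a',r}]=0\quad\text{in }\mathbb Z
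\]
for all answers $a,a'$ such that $\ell(x,a)$ and $\ell(x',a')$ do not conflict.
\end{defi}

A \emph{collision} of $p$ and $p'$ consists of a slot of $p$ and a slot of $p'$ that occupy the same cell. By Definition \ref{def:edge}, $p\sim p'$ in each of the following cases.
\begin{itemize}
\item[(E1)] There is no collision.
\item[(E2)] The only collision is between $(a,r)$ and $(a',r)$, and the sets $\ell(x,a)$ and $\ell(x',a')$ conflict.
\item[(E3)] The only collisions are between $(a,r)$ and $(a',r)$, and between $(a,r+1)$ and $(a',r+1)$.
\end{itemize}
The reduction is Algorithm \ref{alg}. It runs in time polynomial in $\Lambda$.

\begin{algorithm}
\caption{The reduction.}\label{alg}
\begin{algorithmic}
\REQUIRE A 3-CNF formula $\varphi$ and the parameters \eqref{par}.
\STATE \textbf{Step 1.} Draw independent uniform vertices $p_1,\dots,p_n\in\V$.
\STATE \textbf{Step 2.} Let $\Omega=\{(i,j)\in[n]^2:\ i=j\text{ or }p_i\sim p_j\}$.
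\ENSURE $n$, $k$ and $\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{pro:yes}
If $\varphi$ is satisfiable, then every output of Algorithm \ref{alg} has the property in Theorem \ref{th:main}(i).
\end{prop}
\begin{proof}
Fix a satisfying assignment. For $p_i=(x^i,\alpha^i)$, let $a^i$ be the answer for which all literals of $\ell(x^i,a^i)$ are true. Define
\[
X_{ij}=\sum_{r=1}^d(-1)^{r-1}\mathbf 1[\alpha^i_{a^i,r}=\alpha^j_{a^j,r}].
\]
Each of the $d$ summands is a symmetric matrix of rank at most $q$. Since $d$ is odd, $X_{ii}=1$. Sets of true literals do not conflict, so $X_{ij}=0$ whenever $p_i\sim p_j$. Finally, $|X_{ij}|\le d\le\log n$.
\end{proof}

We close this section with some counting facts. A \emph{marked vertex} is a pair $(p,a)$ of a vertex and an answer. For a cell $\gamma$ in layer $r$, let $\mu_\gamma$ be the uniform distribution on the marked vertices $(p,a)$ whose slot $(a,r)$ occupies $\gamma$.

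\begin{lemma}\label{lem:count}
Let $p,p'$ be random vertices.
\begin{itemize}
\item[(i)] For each cell $\gamma$, let $\mathcal A_\gamma$ be a set of marked vertices. The expected number of slots $(a,r)$ of $p$ whose cell $\gamma$ satisfies $(p,a)\in\mathcal A_\gamma$ is $d\Lambda\,\E_\gamma\,\mu_\gamma(\mathcal A_\gamma)$.
\item[(ii)] For each cell $\gamma$, let $\mathcal B_\gamma$ be a set of pairs of vertices. The expected number of collisions of $p$ and $p'$ whose cell $\gamma$ satisfies $(p,p')\in\mathcal B_\gamma$ is $\beta\,\E_\gamma(\mu_\gamma\times\mu_\gamma)(\mathcal B_\gamma)$, where the marks are ignored.
\item[(iii)] The probability of a collision is at most $\beta$, and that of two or more collisions is at most $\beta^2$. If we condition on the cells of some slots, the probability of a collision that involves any other slot is still at most $\beta$.
\end{itemize}
\end{lemma}
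\begin{proof}
There are $d\Lambda$ slots, and each occupies a uniform cell of its layer, independently of everything else. There are $d\Lambda^2$ possible collisions. Each has probability $1/q$, and they are pairwise independent. A possible collision keeps its probability $1/q$ as long as one of its slots is unconditioned. The claims follow by linearity of expectation and the union bound.
\end{proof}

\section{Analysis of the reduction}

We now treat the unsatisfiable case. After some preliminaries on low-rank matrices, we pass from the sampled instance to the whole vertex set $\V$. We then split a low-rank matrix on $\V$ according to the cells, and apply Lemma \ref{lem:conf} to the summands.

\subsection{Preliminaries on low-rank matrices}
The matrices under study may have arbitrarily large entries, so we use only linear relations with bounded coefficients. A vector is \emph{generated} by a family of vectors if it is a linear combination of a linearly independent subfamily with coefficients of absolute value at most $1$. The empty subfamily is allowed.

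\begin{lemma}\label{lem:gen}
In a finite family of vectors that spans a space of dimension at most $\rho$ over $\K$, at most $\rho$ members are not generated by the other members.
\end{lemma}
\begin{proof}
Fix coordinates on the span. Among the bases contained in the family, choose one whose determinant has the largest absolute value. By Cramer's rule, it generates every member.
\end{proof}

The next lemma turns a bound on most entries into a bound on all entries of a large submatrix. It will give us access to diagonal entries.

\begin{lemma}\label{lem:clean}
Let $Z$ be a matrix of rank at most $\rho$ in which at most a fraction $\zeta$ of the entries exceed $\tau$ in absolute value. Then one can delete a fraction $\zeta_1$ of the rows and a fraction $\zeta_2$ of the columns, with $\zeta_1+\zeta_2\le2\sqrt{\rho\zeta}$, so that all remaining entries have absolute value at most $\rho\tau$.
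\end{lemma}
\begin{proof}
The cases $\rho=0$ and $\zeta=0$ are trivial. Otherwise, sample $h=\lfloor\sqrt{\rho/\zeta}\rfloor$ rows. Delete the rows that they do not generate, and the columns in which a sampled row has an entry exceeding $\tau$ in absolute value. The remaining entries are then bounded by $\rho\tau$. By Lemma \ref{lem:gen} and the exchangeability of $h+1$ random rows, $\E\zeta_1\le\rho/(h+1)$. Also $\E\zeta_2\le h\zeta$. Both bounds are at most $\sqrt{\rho\zeta}$.
\end{proof}

Let $L\in\K^{\V\times\V}$, and fix a total order on the pairs of subsets of $\V$. For $R_0,C_0\subseteq\V$, the \emph{pivot} of $(R_0,C_0)$ is the pair $(R,C)$ that maximizes
\[
\theta^{-|R|}\,|\det L_{RC}|\qquad\text{subject to}\quad R\subseteq R_0,\ C\subseteq C_0,\ |R|=|C|.
\]
The empty determinant is $1$, and ties are broken by the fixed order. Thus the pivot does not change if we remove elements of $R_0\setminus R$ or of $C_0\setminus C$.

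\begin{lemma}\label{lem:piv}
Let $(R,C)$ be the pivot of $(R_0,C_0)$ and let $D=L_{RC}$. Then $D$ is invertible, and for all $p\in R_0$ and $p'\in C_0$:
\begin{itemize}
\item[(i)] the entries of $D^{-1}$ have absolute value at most $1/\theta$;
\item[(ii)] the entries of $L_{pC}D^{-1}$ and $D^{-1}L_{Rp'}$ have absolute value at most $1$;
\item[(iii)] $|L(p,p')-L_{pC}D^{-1}L_{Rp'}|\le\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
The maximum is at least $1$, so $\det D\ne0$. Up to sign, each quantity to be bounded equals $\det D'/\det D$. Here $D'$ arises from $D$ by deleting a row and a column in (i), by replacing a row or a column in (ii), and by appending the row $p$ and the column $p'$ in (iii). Either $D'$ has a repeated row or column, or it is a competitor in the maximization.
\end{proof}

\subsection{From the sample to the whole graph}

\begin{defi}\label{def:apx}
For $L\in\K^{\V\times\V}$, a pair $(p,p')$ is \emph{faulty} if $p\sim p'$ and $|L(p,p')|>\eta$. We call $L$ an \emph{approximate completion} if
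\[
\rank(L)\le K,\qquad \Pr_p[L(p,p)\ne1]\le\eps,\qquad \Pr_{p,p'}[(p,p')\text{ is faulty}]\le\eps .
\]
\end{defi}

For $\K=\R$ we need two facts about a list of $s\ge2$ real polynomials of degree at most $\Delta\ge2$.
\begin{itemize}
\item[(F1)] If the polynomials have $b$ variables, they realize at most $(s\Delta)^{O(b)}$ sign vectors on $\R^b$; see \cite{War} and \cite[Chapter 7]{BPR}.
\item[(F2)] Suppose that they have variables $(\xi,\omega)\in\R^{b'}\times\R^b$, and let $\Psi$ be any Boolean combination of sign conditions on them. Then $\exists\xi\,\Psi(\xi,\omega)$ is equivalent to a Boolean combination of sign conditions on $(s\Delta)^{O(bb')}$ polynomials in $\omega$ of degree $\Delta^{O(b')}$; see \cite[Theorem 14.16]{BPR}.
\end{itemize}

\begin{prop}\label{pro:sample}
Suppose that no approximate completion exists. Then, with probability $1-o(1)$ in Algorithm \ref{alg}, there is no pair $X\in\K^{n\times n}$, $J\subseteq[n]$ with $\rank(X)\le K$, $|J|\ge(1-\eps/4)n$ and
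\begin{equation}\label{fit}
X_{ii}=1\quad(i\in J),\qquad |X_{ij}|\le\eta/K\quad(i,j\in J,\ i\ne j,\ p_i\sim p_j).
\end{equation}
\end{prop}
\begin{proof}
Let $t=4K\eps^{-2}\le\Lambda^{93}$. A \emph{seed} consists of a set $T\subseteq[n]$ of size $t$ and vectors $\omega_j\in\K^K$, $j\in T$. For $p\in\V$, let $W(p)$ be the family of those $\omega_j$ with $p_j\sim p$. The seed \emph{serves} $p$ if there are $u,v\in\K^K$ such that
\begin{itemize}
\item[(a)] $\langle u,v\rangle=1$, and $|\langle\omega,v\rangle|\le\eta/K$ for all $\omega\in W(p)$;
\item[(b)] $\Pr_{p'\in\V}[\,p\sim p'\text{ and $u$ is not generated by }W(p')\,]\le\eps$.
\end{itemize}

\emph{Step 1: every seed leaves more than a fraction $\eps$ of $\V$ unserved.}
Choose witnesses $u(p),v(p)$ for the served vertices, and use zero vectors for the others. Put $L(p,p')=\langle u(p),v(p')\rangle$. If $u(p)$ is generated by $W(p')$, then $|L(p,p')|\le\eta$ by (a). By (b), at most a fraction $\eps$ of the pairs are faulty. Since $L$ is not an approximate completion, the claim follows.

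\emph{Step 2: if $X$ and $J$ exist, then some seed serves $p_i$ for all but at most $\eps(n-t)/2$ indices $i\notin T$.}
Write $X_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\K^K$, and then replace $u_i$ by $0$ for $i\notin J$. Choose $T$ and $i\notin T$ at random, and let $\omega_j=u_j$. By \eqref{fit}, the pair $(u_i,v_i)$ satisfies (a) for $p_i$ unless $i\notin J$, which has probability at most $\eps/4$.

Now fix $p'\in\V$ and condition on the set $T\cup\{i\}$, in which $i$ is uniform. Apply Lemma \ref{lem:gen} to the vectors $u_j$ with $j\in T\cup\{i\}$ and $p_j\sim p'$. This gives
\[
\Pr[\,p_i\sim p'\text{ and $u_i$ is not generated by }W(p')\,]\le K/(t+1).
\]
By averaging over $p'$ and Markov's inequality, (b) fails with probability at most $K/(\eps(t+1))\le\eps/4$. Hence a suitable $T$ exists.

\emph{Step 3: for fixed $T$ and $(p_j)_{j\in T}$, the set of served vertices takes at most $\exp(O(\Lambda^{318}))$ values.}
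The vectors $\omega_j$ have $b=tK\le\Lambda^{106}$ coordinates in total, so the claim is clear over a finite field.

Let $\K=\R$. By Cramer's rule, whether a given subfamily of the $\omega_j$ generates $u$ is decided by the signs of the following polynomials: the minors of the $K\times(t+1)$ matrix with columns $\omega_j$ and $u$, and the differences of the squares of two such minors. For fixed $p$, conditions (a) and (b) are therefore a Boolean combination of sign conditions on $2^{O(t)}$ polynomials of degree at most $2K$. We eliminate the $b'=2K$ variables $u,v$ by (F2). This leaves $\exp(O(bb't))=\exp(O(\Lambda^{212}))$ polynomials in the $\omega_j$, with degrees bounded by the same quantity. Since $\log|\V|=O(\Lambda^2)$, the same bound holds for all $p$ together. The claim now follows from (F1).

\emph{Step 4.}
Fix $T$ and condition on $(p_j)_{j\in T}$. The other $n-t$ sampled vertices remain independent and uniform. By Step 1 and Chernoff's inequality, a given served set misses at most $\eps(n-t)/2$ of them with probability at most $e^{-\eps(n-t)/8}$. By Steps 2 and 3, the probability that $X$ and $J$ exist is at most
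\[
n^t\exp\big(O(\Lambda^{318})\big)\exp\big(-\Lambda^{360}/16\big)=o(1).\qedhere
\]
\end{proof}

\subsection{Splitting an approximate completion}
The matrix in Proposition \ref{pro:yes} is a sum of $k$ matrices of rank at most one, one for each cell. We show that every approximate completion has a similar decomposition.

\begin{prop}\label{pro:split}
Let $L$ be an approximate completion. There are a set $\Q\subseteq\V$ of density $1-o(1)$ and, for each cell $\gamma$, a matrix $F_\gamma\in\K^{\V\times\V}$ that vanishes outside $\Q\times\Q$, such that $\sum_\gamma\rank(F_\gamma)\le K$ and
\begin{equation}\label{split}
\Big|L(p,p')-\sum_{\gamma\in\Gamma(p)\cap\Gamma(p')}F_\gamma(p,p')\Big|\le3K^{-5}\qquad\text{for all }p,p'\in\Q .
\end{equation}
\end{prop}
\begin{proof}
Let $S=\Lambda^3$, and draw random marked vertices $P_i$ and $Q_i$ for $i=0,1,\dots,S$. For a marked vertex $P=(p,a)$ and a cell $\gamma$ in layer $r$, let $P^\gamma$ be the vertex obtained from $p$ by moving the slot $(a,r)$ to $\gamma$. If $P$ is random, then $(P^\gamma,a)$ has distribution $\mu_\gamma$. If $\gamma$ is random as well, then $P^\gamma$ is uniform in $\V$.

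For $T\subseteq\{0,\dots,S\}$, let $B_T$ be the set of cells occupied by the $P_i$ and $Q_i$ with $i\in T$. The \emph{$T$-pivot at $\gamma$} is the pivot of $(\{P_i^\gamma\}_{i\in T},\{Q_i^\gamma\}_{i\in T})$. Call $T$ \emph{clean} if, for all $i,j\in T$, the vertices $P_i$ and $Q_j$ have no collision and none of the $k^2$ pairs $(P_i^\gamma,Q_j^{\gamma'})$ is faulty.

\emph{Step 1: if $T$ is clean, then the $T$-pivots $(R_\gamma,C_\gamma)$ satisfy}
\begin{equation}\label{sum}
\sum_{\gamma\notin B_T}|R_\gamma|\le K .
\end{equation}
Each term is at most $\rank(L)\le K$. If \eqref{sum} fails, we can therefore choose cells outside $B_T$ whose terms add up to a number in $(K,2K]$. Consider the square submatrix of $L$ formed by their pivot rows and columns. Write it as $D+E$, where $D$ is block diagonal with blocks $L_{R_\gamma C_\gamma}$.

For distinct $\gamma,\gamma'\notin B_T$, the vertices $P_i^\gamma$ and $Q_j^{\gamma'}$ have no collision. By (E1) and cleanness, the entries of $E$ are bounded by $\eta$. By Lemma \ref{lem:piv}(i), the absolute row sums of $D^{-1}E$ are at most $(K/\theta)(2K\eta)<1$. Hence $D+E$ is invertible, which contradicts $\rank(L)\le K$.

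\emph{Step 2: choice of the pivots.}
Let $T^+=\{0,\dots,S\}$ and $T=[S]$, and let $\gamma$ be a random cell. Consider the event that $T^+$ is not clean, or $\gamma\in B_{T^+}$, or the $T$-pivot and the $T^+$-pivot at $\gamma$ differ. If the $T^+$-pivot at $\gamma$ has $\rho$ rows, then there are at most $2\rho$ indices whose removal from $T^+$ changes it. By exchangeability of the indices, \eqref{sum} and $K/k=g$, the event has probability at most
\[
(S+1)^2(\beta+k^2\eps)+\frac{2(S+1)\Lambda}{q}+\frac{2g}{S+1}\ \le\ \delta:=\frac{3g}{S}.
\]
Fix $P_i,Q_i$ for $i\in T$ so that its conditional probability is at most $\delta$. Since $\delta<1$, the set $T$ is clean. Write $B=B_T$. For $\gamma\notin B$, let $(R_\gamma,C_\gamma)$ be the $T$-pivot, let $D_\gamma=L_{R_\gamma C_\gamma}$, and define
\[
F_\gamma(p,p')=L_{pC_\gamma}D_\gamma^{-1}L_{R_\gamma p'},\qquad p,p'\in\V .
\]
For $\gamma\in B$, let $F_\gamma=0$. Then $\sum_\gamma\rank(F_\gamma)\le K$ by \eqref{sum}.

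Call $(p,p')$ \emph{stable at $\gamma$} if $\gamma\notin B$ and the $T$-pivot at $\gamma$ does not change when $p$ is added to the candidate rows and $p'$ to the candidate columns. By our choice,
\begin{equation}\label{stab}
\E_\gamma\,(\mu_\gamma\times\mu_\gamma)\{(p,p')\text{ is not stable at }\gamma\}\le\delta .
\end{equation}
Parts (ii) and (iii) of Lemma \ref{lem:piv} apply to every stable pair.

\emph{Step 3: only shared cells contribute.}
Call a vertex $p$ \emph{regular} if
\begin{itemize}
\item[(a)] for all $\gamma\notin B\cup\Gamma(p)$, the entries of $L_{pC_\gamma}$ and $L_{R_\gamma p}$ are bounded by $\eta$;
\item[(b)] for all $\gamma\notin B$, the entries of $L_{pC_\gamma}D_\gamma^{-1}$ and $D_\gamma^{-1}L_{R_\gamma p}$ are bounded by $1$.
\end{itemize}
By (E1), condition (a) holds unless $p$ has a collision with some $P_i$ or $Q_i$, $i\in T$, or one of the pairs $(p,Q_i^\gamma)$, $(P_i^\gamma,p)$ is faulty. These exceptions have probability at most $2S(\beta+k\eps)$ when $p$ and the $P_i,Q_i$ are all random. This is $o(g/S)$, whereas the left-hand side of the estimate in Step 2 is $(2+o(1))g/S$. We may therefore make the choice in Step 2 so that the sum of the two conditional probabilities is at most $\delta$. With this choice, (a) fails for at most a fraction $\delta$ of the vertices.

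Condition (a) implies (b) at the cells $\gamma\notin\Gamma(p)$, because $K\eta/\theta\le1$. If (b) fails at a cell $\gamma\in\Gamma(p)$, then either no pair $(p,\cdot)$ or no pair $(\cdot,p)$ is stable at $\gamma$. By \eqref{stab} and Lemma \ref{lem:count}(i), this happens with probability at most $2d\Lambda\delta=o(1)$. Thus the regular vertices have density $1-o(1)$.

Let $p,p'$ be regular. If $\gamma\notin B\cup\Gamma(p)$, then (a) for $p$ and (b) for $p'$ give $|F_\gamma(p,p')|\le|R_\gamma|\eta$. The case $\gamma\notin B\cup\Gamma(p')$ is symmetric. Hence
\begin{equation}\label{off}
\sum_{\gamma\notin\Gamma(p)\cap\Gamma(p')}|F_\gamma(p,p')|\le K\eta .
\end{equation}

\emph{Step 4: the remainder is small.}
Let $Z$ equal $L-\sum_\gamma F_\gamma$ on pairs of regular vertices and zero elsewhere, so that $\rank(Z)\le2K$. By \eqref{off}, we have $|Z(p,p')|\le\theta+K\eta$ in the following two cases.
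\begin{itemize}
\item The pair has no collision and is not faulty. Here $|L(p,p')|\le\eta\le\theta$.
\item The pair has exactly one collision and is stable at its cell. Here we use Lemma \ref{lem:piv}(iii).
\end{itemize}
By \eqref{stab} and Lemma \ref{lem:count}, the remaining pairs have density at most $\eps+\beta^2+\beta\delta\le2\beta\delta$.

Since $K\beta\delta=3g^2d^2/\Lambda=o(1)$, Lemma \ref{lem:clean} deletes a fraction $o(1)$ of the rows and columns of $Z$. Let $\Q$ consist of the regular vertices whose row and column both remain. On $\Q\times\Q$, the left-hand side of \eqref{split} is at most $2K(\theta+K\eta)+K\eta\le3K^{-5}$. Finally, set each $F_\gamma$ to zero outside $\Q\times\Q$, which does not increase its rank.
\end{proof}

\subsection{The rank lower bound}
A typical summand $F_\gamma$ has rank $O(g)$, but a few may have much larger rank. The alternating signs in Definition \ref{def:edge} prevent these few from carrying the diagonal of $L$.

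\begin{prop}\label{pro:no}
If \eqref{far} holds, then no approximate completion exists.
\end{prop}
\begin{proof}
Suppose that $L$ is one. Take $\Q$ and $F_\gamma$ from Proposition \ref{pro:split}, and let $\rho_\gamma=\rank(F_\gamma)$, so that $\E_\gamma\rho_\gamma\le g$. If $p\sim p'$ and $(p,p')$ is not faulty, then
\begin{equation}\label{edge}
\Big|\sum_{\gamma\in\Gamma(p)\cap\Gamma(p')}F_\gamma(p,p')\Big|\le\eta+3K^{-5}\le K^{-4}.
\end{equation}
This follows from \eqref{split} on $\Q\times\Q$, and the sum is zero elsewhere.

\emph{Step 1: the cells of one answer contribute equally, up to sign.}
Fix $r<d$ and cells $\gamma,\gamma'$ in the layers $r$ and $r+1$. Consider the marked vertices $(p,a)$ whose slots $(a,r)$ and $(a,r+1)$ occupy $\gamma$ and $\gamma'$. They index the rows and columns of the matrix
\[
Z\big((p,a),(p',a')\big)=F_\gamma(p,p')+F_{\gamma'}(p,p'),
\]
which has rank at most $\rho_\gamma+\rho_{\gamma'}\le K$. By (E3) and \eqref{edge}, an entry is bounded by $K^{-4}$ unless $(p,p')$ has a further collision or is faulty. Let $\zeta_{\gamma\gamma'}$ be the fraction of these exceptional entries.

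A further collision has probability at most $\beta$, by Lemma \ref{lem:count}(iii). For fixed marks and random $\gamma,\gamma'$ in the two layers, $(p,p')$ is a uniform pair conditioned on an event of probability $q^{-2}$. Therefore
\[
\E\,\zeta_{\gamma\gamma'}\le\beta+q^2\eps\le2\beta,\qquad \E(\rho_\gamma+\rho_{\gamma'})\le K/q=gd .
\]
By Lemma \ref{lem:clean}, at most a fraction $2\sqrt{(\rho_\gamma+\rho_{\gamma'})\zeta_{\gamma\gamma'}}$ of the diagonal entries of $Z$ exceed $K^{-3}$ in absolute value. We average over $\gamma,\gamma'$ with the Cauchy--Schwarz inequality and sum over $a$ and $r$. Except with probability $2d\Lambda\sqrt{2gd\beta}=o(1)$, a random vertex $p$ then satisfies
\begin{equation}\label{chain}
|F_\gamma(p,p)+F_{\gamma'}(p,p)|\le K^{-3}
\end{equation}
whenever $\gamma$ and $\gamma'$ are the cells of two slots $(a,r)$ and $(a,r+1)$ of $p$.

\emph{Step 2: each summand respects conflicts.}
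Fix a cell $\gamma$, and index rows and columns by the marked vertices in the support of $\mu_\gamma$. For a literal $y$, define
\[
Z_y\big((p,a),(p',a')\big)=\mathbf 1[y\in\ell(x,a)]\;F_\gamma(p,p')\;\mathbf 1[\bar y\in\ell(x',a')],
\]
where $x,x'$ are the tests of $p,p'$. This matrix has rank at most $\rho_\gamma$. By (E2) and \eqref{edge}, an entry is bounded by $K^{-4}$ unless the pair has a second collision or is faulty. As in Step 1, the fraction $\zeta_\gamma$ of such pairs satisfies $\E_\gamma\zeta_\gamma\le\beta+q\eps\le2\beta$.

Apply Lemma \ref{lem:clean} to each of the $2N$ matrices $Z_y$. Call a marked vertex \emph{discarded at $\gamma$} if its row or column is deleted for some $y$. The discarded marked vertices have $\mu_\gamma$-measure at most $4N\sqrt{\rho_\gamma\zeta_\gamma}$. By Lemma \ref{lem:count}(i), except with probability $4Nd\Lambda\sqrt{2g\beta}=o(1)$, a random vertex $p$ has the following property:
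\begin{equation}\label{keep}
\text{for every slot $(a,r)$, the pair $(p,a)$ is not discarded at the cell of this slot.}
\end{equation}
If $(p,a)$ and $(p',a')$ are not discarded at $\gamma$ and their literal sets conflict, then $|F_\gamma(p,p')|\le K^{-3}$.

Let $\G_\gamma$ be the family of the sets $\ell(x,a)$, taken over the marked vertices $(p,a)$ in the support of $\mu_\gamma$ that are not discarded and satisfy $|F_\gamma(p,p)|>K^{-2}$. The preceding bound, with $(p',a')=(p,a)$, shows that these sets are consistent. Moreover,
\begin{equation}\label{clique}
w(\G_\gamma)\le\rho_\gamma .
\end{equation}
Indeed, $\rho_\gamma+1$ pairwise conflicting members would give a submatrix of $F_\gamma$ of that order, with diagonal entries larger than $K^{-2}$ and other entries at most $K^{-3}$ in absolute value. Since $\rho_\gamma\le K$, this submatrix would be strictly diagonally dominant and hence invertible, which is impossible.

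\emph{Step 3: the diagonal of $L$ is too small.}
Call $\gamma$ \emph{heavy} if $\rho_\gamma>4g$, and \emph{light} otherwise. Let $h_r$ be the fraction of heavy cells in layer $r$. The mean of the $h_r$ is at most $1/4$, so $\prod_rh_r\le4^{-d}$. Hence a random vertex has an answer whose $d$ slots all occupy heavy cells with probability at most $\Lambda4^{-d}=(3/4)^d$.

The cells of a random vertex are independent of its test $x$. By \eqref{clique} and Lemma \ref{lem:conf}, the expected number of slots $(a,r)$ that occupy a light cell $\gamma$ with $\ell(x,a)\in\G_\gamma$ is at most
\[
d\,(4g)^2(19/20)^d\le16d\,(1.02^2\cdot0.95)^d=o(1).
\]

Consequently there is a vertex $p\in\Q$ with $L(p,p)=1$ that satisfies \eqref{chain} and \eqref{keep}, and in which every answer $a$ has a slot whose cell $\gamma$ satisfies $\ell(x,a)\notin\G_\gamma$. By \eqref{keep} and the definition of $\G_\gamma$, this cell has $|F_\gamma(p,p)|\le K^{-2}$. By \eqref{chain}, all cells of the same answer have $|F_\gamma(p,p)|\le K^{-2}+dK^{-3}\le2K^{-2}$. Now \eqref{split} gives
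\[
1=|L(p,p)|\le2d\Lambda K^{-2}+3K^{-5}<1,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Algorithm \ref{alg} to $\varphi$. Since $3^{0.016}<1.02$, we have $n^c=\Lambda^{0.016}\le g$, and thus $n^ck\le K\le\Lambda^{13}\le n^{1/30}$. Part (i) is Proposition \ref{pro:yes}. By (E1), each entry is missing with probability at most $\beta=o(n^{-c})$, so (iii) follows from Markov's inequality.

For (ii), suppose that $X$ has rank at most $n^ck$ and differs from $I_n$ by more than $n^{-1/3}$ in at most $\sqrt n$ observed entries. Let $J$ be the set of rows that contain no such entry. Then $|J|\ge n-\sqrt n\ge(1-\eps/4)n$. For $i\in J$ we have $|X_{ii}|\ge1/2$, and we divide the $i$th row by $X_{ii}$. The new matrix satisfies \eqref{fit}, because $2n^{-1/3}\le\Lambda^{-130}\le\eta/K$. By Propositions \ref{pro:no} and \ref{pro:sample}, such a matrix exists with probability $o(1)$.
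\end{proof}

\section{Consequences for \eqref{l0} and its exact relaxation}

We finally return to the three optimization problems. Optimal values are understood as infima. An algorithm approximates a value $v$ within a factor $\kappa$ if, with probability at least $2/3$, it returns a number in $[v,\kappa v]$. The loss in \eqref{l0} has Lipschitz constant $L_f=\sqrt{|\Omega|}$ with respect to the Frobenius norm.

\begin{theorem}\label{th:apx}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates the optimal value of any of the following problems within a factor $n^c$:
\begin{itemize}
\item[(i)] problem \eqref{mc} over $\R$ or over a fixed finite field;
\item[(ii)] problem \eqref{l0} with $\lambda=1$;
\item[(iii)] problem \eqref{lc} with $\lambda=1$ and $0<\nu\le\lambda/L_f$.
\end{itemize}
This remains true if $M=I_n$ and $\Omega$ is symmetric, contains the diagonal and has at least $(1-n^{-c})n^2$ elements. In particular, it holds for the minrank of a graph.
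\end{theorem}
\begin{proof}
Consider the instances of Theorem \ref{th:main}. If the formula is satisfiable, all three values are at most $k$, since $\F\le\F_{l_0}$. It suffices to show that all three exceed $n^ck$ when the conclusion of Theorem \ref{th:main}(ii) holds.

For \eqref{mc} this is immediate. For \eqref{l0}, every $X$ has either $\rank(X)\ge\lfloor n^ck\rfloor+1$ or $f(X)\ge n^{1/6}$, and both numbers exceed $n^ck$. For \eqref{lc} we use the exactness result of \cite{YZ}, in a form that does not require a minimizer. Let $X'$ arise from $X$ by setting the singular values below $\nu$ to zero. Then
\[
f(X')\le f(X)+L_f\sum_{\sigma_i(X)<\nu}\sigma_i(X)\le f(X)+\lambda\sum_{\sigma_i(X)<\nu}\sigma_i(X)/\nu .
\]
Hence $\F_{l_0}(X')\le\F(X)$, and the values of \eqref{l0} and \eqref{lc} coincide.
\end{proof}

\begin{remark}
The satisfiable instances have loss zero at rank $k$. Under the same assumption, it is therefore impossible to compute in polynomial time a matrix of rank $n^ck$ whose error on $\Omega$, in any norm, is within any finite factor of the best error at rank $k$. The missing entries are essential here. With full observation, rank $O(k\log k\log n)$ suffices to come within a factor $O(\sqrt k\log^{3/2}k)$ of the best $\ell_1$ error in polynomial time \cite{MW}.
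\end{remark}

\begin{remark}
The constant $c$ is very small, and we have not tried to optimize it. We do not know whether the hardness factor can be raised to $n^{1-\eps}$ for every $\eps>0$, or whether the reduction can be derandomized. Our proof does not cover \eqref{l0} with all entries observed, which is the robust PCA model in \cite{YZ}.
\end{remark}

\end{document}
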